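\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, mathtools, dsfont, booktabs, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\pl}{\mathord{+}}
\newcommand{\mi}{\mathord{-}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Coin-Tossing Order]{The Exact Entropy and the Scaling Limit of the Coin-Tossing Order}
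\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized coin-tossing process is a model for ordinal time series that is defined without numerical values. We compute its permutation entropy for every pattern length and every bias of the coin, and its patterns of length three for every delay. Then, we show that the order is almost surely isomorphic to that of the integers. Hence, it is generated by a process with stationary increments, although it had been proposed as a candidate for an order without such a representation. Our main result identifies the limit of all pattern distributions for large delays. For a fair coin, the limit is given by the stochastic flow that underlies the Baxter permuton, and it is the order of a self-similar process of index one. This process agrees with Brownian motion at any three time points, but not at four. As an application, we obtain the joint asymptotics of entropy and complexity for growing delays.
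\end{abstract}
\maketitle

\section{Introduction}

Since the work of \citet{bandt02}, ordinal patterns (OPs) have become a standard way of describing the dynamics of a time series. One records the ranks of $m$ observations that are $d$ time steps apart, and one summarizes the resulting distribution by its permutation entropy, often together with the complexity of \citet{rosso07}. To interpret these statistics, one needs reference models whose OP distributions are understood as the length $m$ and the delay $d$ vary. Such models are scarce. Even for Brownian motion, the closed-form results of \citet{bandt07} end at $m=4$. For this reason, \citet{bandt23,bandt25} proposed to construct random orders directly. His basic example is the ``coin-tossing order'', in which each new object is compared with its predecessors by tossing a fair coin, unless transitivity already decides the comparison. \citet{silbernagel25} allowed for a biased coin and called the result the generalized coin-tossing (GCT) process. They derived its OP distribution and long-run covariance matrix for $m=3$, and they suggested the study of longer patterns.

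\smallskip
The probability of each single OP of consecutive objects is a product of coin probabilities. But the entropy is a sum over $m!$ such products, and a probability at delay $d$ is a sum over permutations of length $(m-1)d+1$. As far as we know, three basic questions have thus remained open. The first is how the entropy depends on $m$. The second is whether the order comes from a numerical process at all: \citet[Section~II\,C]{bandt23} asks for stationary orders that are generated neither by a stationary process nor by one with stationary increments, and he names the coin-tossing order as a candidate. The third is what happens for large delays. The fair coin gives the same OPs of length three as Brownian motion, and almost the same covariance matrix, so a Brownian limit is the natural guess.

We answer all three questions. The entropy is an explicit sum of Catalan numbers and grows only linearly in $m$. The order is generated by a random permutation of $\bbz$ with stationary increments. The limit for large delays exists, but it is not Brownian. It is built from the stochastic differential equation (SDE) that \citet{borga22} found in the scaling limit of Baxter permutations. We are not aware of an earlier link between these two models.

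\smallskip
The article proceeds as follows. In Section~\ref{sec:words}, we describe the position of an object among its successors by a word, and we determine the distribution of this word. Section~\ref{sec:closed} contains the resulting closed-form expressions, and Section~\ref{sec:rep} the numerical representation. The limit theorems for large delays are stated in Section~\ref{sec:limit} and applied to the entropy--complexity pair in Section~\ref{sec:appl}. Section~\ref{sec:concl} lists some open questions. The results that we use from the literature are collected in Appendix~\ref{app:tools}, and the proofs are deferred to Appendix~\ref{app:proofs}.

\section{The Coin-Tossing Order and Its Search Words}
\label{sec:words}

\subsection{Construction}

Fix $p\in(0,1)$ and $q=1-p$. We order abstract objects $X_t$, $t\in\bbz$. The object $X_t$ is compared with $X_{t-1},X_{t-2},\ldots$ in turn. A pair $s<t$ is called \emph{visible} if no $X_r$ with $s<r<t$ lies between $X_s$ and $X_t$. If the pair is not visible, transitivity decides its order. If it is visible, both orders are consistent with the earlier comparisons, and a coin is tossed.

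Formally, let $\xi_t=\xi_t(1)\xi_t(2)\cdots$, $t\in\bbz$, be infinite words whose letters are independent and equal to $\pl$ with probability $p$ and to $\mi$ with probability $q$. The $k$th toss for $X_t$ uses $\xi_t(k)$, where $\pl$ means that $X_t$ is the larger object. This defines the order of $X_i,\ldots,X_j$ as a function of $\xi_{i+1},\ldots,\xi_j$. These finite orders are consistent, and together they form the GCT process. Its law is shift invariant, and the orders on two time intervals with at most one common point are independent. We write $\cF_n=\sigma(\xi_t:t\le n)$ and call $p=\frac12$ the \emph{fair} case.

The OP of $m$ objects is the vector of their ranks. Let $\bfp_{m,d}$ be the vector of OP probabilities of $(X_0,X_d,\ldots,X_{(m-1)d})$, in lexicographic order. If $v^+(\pi)$ and $v^-(\pi)$ count the increasing and decreasing visible pairs of $\pi$, then
\begin{equation}\label{eq:product}
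\bbp\big((X_1,\ldots,X_m)\text{ has OP }\pi\big)=p^{v^+(\pi)}q^{v^-(\pi)},
\end{equation}
see \citet{bandt23} for the fair case and \citet{silbernagel25} for $m\le4$. By \eqref{eq:product}, the law is invariant if time and order are reversed together. In the fair case, it is invariant under each reversal separately.

\subsection{Search Words}

For a finite word $w$ over $\{\pl,\mi\}$, let $|w|$ be its length and $|w|_a$ the number of its letters equal to $a$. Put $\mu(w)=p^{|w|_+}q^{|w|_-}$. We write $\bar a$ for the letter opposite to $a$, and $w^*$ for the \emph{first run} of $w$, that is, its longest constant prefix.

\begin{definition}
Let $i\le n$. List, in decreasing order, the times $s\in(i,n]$ such that no $X_r$ with $s<r\le n$ lies between $X_s$ and $X_i$. For each of them, write $\pl$ if $X_i>X_s$ and $\mi$ otherwise. The result is the \emph{search word} $W_{i,n}$. In particular, $W_{i,i}$ is the empty word $\varnothing$.
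\end{definition}

For example, $W_{1,4}=\mi\pl$ if $(X_1,\ldots,X_4)$ has OP $(2,4,1,3)$. We have $X_i<X_n$ if and only if $W_{i,n}$ begins with $\mi$. The word is the address of $X_i$ in the binary search tree obtained by inserting each new object at the root, as in \citet{stephenson80}. It can be updated without knowing the rest of the tree.

\begin{lemma}\label{lem:update}
Write $W_{i,n}=uv$, where $u$ is the longest common prefix of $W_{i,n}$ and $\xi_{n+1}$. Let $\bar a$ be the letter that follows $u$ in $\xi_{n+1}$, so that $v$ is empty or begins with $a$. Then
\[
W_{i,n+1}=a\,\bar a^{\,j}\,v\qquad\text{with }j=|u|_{\bar a}.
\]
Moreover, the pair $(i,n+1)$ is visible if and only if $v=\varnothing$.
\end{lemma}

See Appendix~\ref{pf:update} for the proof. Thus, $(W_{i,n})_{n\ge i}$ is a Markov chain with respect to $(\cF_n)$. Its marginal distributions are explicit, and all our results rest on this fact.

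\begin{theorem}\label{thm:word}
For every $p\in(0,1)$ and every word $w$ of length $\ell\in\{1,\ldots,n\}$,
\[
\bbp(W_{0,n}=w)=\frac{\ell}{2n-\ell}\binom{2n-\ell}{n}\frac{(pq)^n}{\mu(w^*)}.
\]
\end{theorem}

We prove this in Appendix~\ref{pf:word}.

\section{Closed-Form Expressions for the GCT Process}
\label{sec:closed}

Throughout, we use the abbreviations
\[
c_k=\frac1{k+1}\binom{2k}{k},\qquad b_k=4^{-k}\binom{2k}{k}\sim\frac1{\sqrt{\pi k}},\qquad h(p)=-p\log p-q\log q.
\]

\subsection{Permutation Entropy}

Let $H(\bfp)=-\sum_k p_k\log p_k$ denote the Shannon entropy.

\begin{theorem}\label{thm:entropy}
The pair $(0,k)$ is visible with probability $c_k(pq)^{k-1}$. For all $m\ge2$,
\[
H(\bfp_{m,1})=h(p)\sum_{k=1}^{m-1}(m-k)\,c_k\,(pq)^{k-1},
\qquad\text{and}\qquad
\lim_{m\to\infty}\frac{H(\bfp_{m,1})}{m}=\frac{h(p)}{\max(p,q)^2}.
\]
In the fair case, $H(\bfp_{m,1})=\big(4m+8-8(2m+1)\,b_m\big)\log2$.
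\end{theorem}

The proof can be found in Appendix~\ref{pf:closed}. In the fair case, an average of only four tosses places an object relative to its entire infinite past. Table~\ref{tab:entropy} shows the values for the usual pattern lengths.

\begin{table}[t]
\caption{Permutation entropy of the fair coin-tossing order.}
\label{tab:entropy}
\centering
\begin{tabular}{l|ccccc}
\toprule
$m$ & 3 & 4 & 5 & 6 & 7\\
\midrule
$H(\bfp_{m,1})/\log2$ & $5/2$ & $69/16$ & $203/32$ & $1093/128$ & $2781/256$\\
$H(\bfp_{m,1})/\log m!$ & 0.967 & 0.941 & 0.918 & 0.900 & 0.883\\
\bottomrule
\end{tabular}
\end{table}

\subsection{OPs of Length 3 with Arbitrary Delay}

\begin{theorem}\label{thm:delay}
For all $d\ge1$,
\[
\alpha_d:=\bbp(X_0<X_d)=\frac12+\frac{p-q}{2}\sum_{k=0}^{d-1}\binom{2k}{k}(pq)^k .
\]
With $\bar\alpha_d=1-\alpha_d$, we have
\[
\bfp_{3,d}=\Big(\alpha_d^2,\ \tfrac{\alpha_{2d}-\alpha_d^2}{2},\ \tfrac{\alpha_{2d}-\alpha_d^2}{2},\ \tfrac{\bar\alpha_{2d}-\bar\alpha_d^2}{2},\ \tfrac{\bar\alpha_{2d}-\bar\alpha_d^2}{2},\ \bar\alpha_d^2\Big)^\top .
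\]
\end{theorem}

This is also proved in Appendix~\ref{pf:closed}. For $d=1$, we recover the distribution in \citet[Proposition~3.2]{silbernagel25}. If $\delta:=p-q>0$, then $4pq=1-\delta^2$ and $\sum_{k\ge0}b_k(1-\delta^2)^k=1/\delta$, so that
\begin{equation}\label{eq:inversion}
\bar\alpha_d=\frac\delta2\sum_{k\ge d}b_k(1-\delta^2)^k\le\frac{b_d\,(1-\delta^2)^d}{2\delta}.
\end{equation}

\section{Numerical Representation}
\label{sec:rep}

A real-valued process $(V_t)_{t\in\bbz}$ without ties \emph{represents} the GCT process if its order has the same law.

\begin{theorem}\label{thm:rep}
Let $p\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, there is a unique bijection $t\mapsto R_t$ from $\bbz$ onto $\bbz$ with $R_0=0$ such that $X_s<X_t$ if and only if $R_s<R_t$. The process $(R_t)$ has stationary increments.
\item No stationary process represents the GCT process.
\item If $p\ne\frac12$, then $R_1$ has exponential tails. If $p=\frac12$, then $\sqrt\ell\;\bbp(|R_1|>\ell)$ is bounded away from $0$ and $\infty$ for $\ell\ge1$, and every representation with stationary increments satisfies $\bbe|V_1-V_0|^{1/2}=\infty$.
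\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:rep}. So Bandt's candidate does have a representation with stationary increments. Its increments can be chosen with a finite $r$th moment if and only if $r<\frac12$.

\begin{remark}
Orders of the kind that Bandt asked for do exist. Place each new object above or below all earlier ones, according to a single toss. In a representation, $|V_t-V_{t-1}|$ equals the range of $(V_s)_{s\le t}$ whenever the direction changes at time $t$. These values increase strictly, which the Poincar\'e recurrence theorem excludes if the increments are stationary.
\end{remark}

\section{Limit Theorems for Large Delays}
\label{sec:limit}

\subsection{Convergence of the OP Distributions}

Let $(B^+,B^-)$ be a two-sided planar Brownian motion whose components have unit variance, correlation $\frac12$, and common drift $\theta\in\bbr$. For each $s\in\bbr$, let $(\zeta_{s,t})_{t\ge s}$ solve the perturbed Tanaka equation
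\begin{equation}\label{eq:sde}
\zeta_{s,t}=\int_s^t\ind{\zeta_{s,r}>0}\,dB^+_r+\int_s^t\ind{\zeta_{s,r}\le0}\,dB^-_r .
\end{equation}
The solution is unique and is a function of the driving process, see Appendix~\ref{app:tools}. By L\'evy's characterization, each $\zeta_{s,\cdot}$ is a Brownian motion with drift $\theta$.

\begin{definition}
For $s<t$, put $s\prec t$ if $\zeta_{s,t}>0$, and $t\prec s$ otherwise. We call $\prec$ the \emph{Baxter order with drift $\theta$}.
\end{definition}

For $\theta=0$, this construction is due to \citet{borga22}, up to sign conventions. They obtain the Baxter permuton by conditioning $(B^+,-B^-)$ to make an excursion in a quadrant. No conditioning occurs here. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $p=p_d$ satisfy $\sqrt{2d}\,(2p_d-1)\to\theta\in[-\infty,\infty]$ as $d\to\infty$. Let $t_1<\cdots<t_m$ be real numbers, and let $t_{k,d}$ be integers with $t_{k,d}/d\to t_k$.
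\begin{enumerate}[label=(\alph*)]
\item If $\theta$ is finite, the Baxter order with drift $\theta$ is almost surely a total order on $\{t_1,\ldots,t_m\}$, and the OP of $(X_{t_{1,d}},\ldots,X_{t_{m,d}})$ converges in distribution to the OP of $(t_1,\ldots,t_m)$ under $\prec$.
\item If $\theta=\infty$ or $\theta=-\infty$, the OP converges in probability to the increasing or the decreasing pattern, respectively.
\end{enumerate}
In particular, $\bfp_{m,\infty}:=\lim_{d\to\infty}\bfp_{m,d}$ exists for every $m$.
\end{theorem}

The proof is given in Appendix~\ref{pf:main}. From \citet{borga22}, we take the idea of attaching a walk to each object and passing to \eqref{eq:sde}; see also \citet{borga22b,borga23}. Our walk is the signed length of the first run of the search word. Away from zero, its steps are those of the generating tree of Baxter permutations \citep{bousquet03}. In the works of Borga and Maazoun, each walk is a Markov chain on $\bbz$. This fails here, because the sign that our walk takes after a return to zero depends on the whole search word. Such a dependence could add a local-time term to \eqref{eq:sde}, and we use Theorem~\ref{thm:word} to show that it does not.

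\subsection{Convergence of the Numerical Representation}

From now on, let $p=\frac12$ and $\theta=0$.

\begin{theorem}\label{thm:numerical}
For each $t\in\bbr$, the integral
\[
Y_t=\int_{\bbr}\big(\ind{s\prec t}-\ind{s\prec0}\big)\,ds
\]
converges absolutely almost surely, and the finite-dimensional distributions of $(R_{\lfloor dt\rfloor}/d)_{t\in\bbr}$ converge to those of $(Y_t)_{t\in\bbr}$. The process $Y$ has stationary increments, and $(Y_{ct})_t$ has the same law as $(cY_t)_t$ for all $c>0$. For $s\ne t$, almost surely, $Y_s<Y_t$ if and only if $s\prec t$.
\end{theorem}

See Appendix~\ref{pf:numerical} for the proof.

\subsection{Comparison with Brownian Motion}

\begin{theorem}\label{thm:brownian}
The limit process $Y$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The process $(\sgn Y_t)_{t\ne0}$ has the same finite-dimensional distributions as the sign of a two-sided Brownian motion.
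\item At any three time points, $Y$ has the same OP distribution as Brownian motion.
\item The vector $(Y_0,Y_1,Y_2,Y_3)$ has OP $(1,3,2,4)$ with probability strictly less than the Brownian value $\frac1{24}$.
\item At any distinct time points, every OP has positive probability.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{pf:brownian}. By part~(b), the probabilities of OPs of length three cannot identify the index of self-similarity, even if all delays and all unequal spacings are used. They are the same for Brownian motion, which has index $\frac12$, and for $Y$, which has index~$1$.

\section{Applications}
\label{sec:appl}

Let $\bfu$ be the uniform distribution on the OPs of length $m$, and let $D(\bfp)=H\big(\frac{\bfp+\bfu}{2}\big)-\frac12H(\bfp)-\frac12H(\bfu)$. With $D_{\max}\le\log2$ denoting the maximum of $D$, the entropy--complexity pair of \citet{rosso07} is
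\[
\Theta(\bfp)=\frac{H(\bfp)}{\log m!}\,\Big(1,\ \frac{D(\bfp)}{D_{\max}}\Big)^\top .
\]

\subsection{Long Patterns}

\begin{corollary}\label{cor:long}
For every $p\in(0,1)$, as $m\to\infty$,
\[
\log m\cdot\Theta(\bfp_{m,1})\ \to\ \frac{h(p)}{\max(p,q)^2}\,(1,1)^\top .
\]
\end{corollary}

Thus, although the GCT process is purely random and has no forbidden patterns, it approaches the origin of the entropy--complexity plane along the diagonal.

\subsection{Estimation Uncertainty for Large Delays}

Let $\hat\bfp$ be the vector of relative OP frequencies of $(X_t,X_{t+d},\ldots,X_{t+(m-1)d})$, $t=1,\ldots,n$. The limit theory of \citet{silbernagel25} applies if $d$ is fixed. Theorem~\ref{thm:main} allows $d$ to grow with $n$. Let $\mathbf e(s)$ be the indicator vector of the OP of $(Y_s,Y_{s+1},\ldots,Y_{s+m-1})$.

\begin{corollary}\label{cor:clt}
Let $p=\frac12$ and $m\ge3$. If $d\to\infty$ and $n/d\to\infty$, then
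\[
\sqrt{n/d}\,\big(\Theta(\hat\bfp)-\Theta(\bfp_{m,d})\big)\ \to\ N\big(\mathbf 0,J\Sigma J^\top\big)
\]
in distribution, where $J$ is the Jacobian of $\Theta$ at $\bfp_{m,\infty}$, and
\[
\Sigma=\int_{1-m}^{m-1}\Cov\big(\mathbf e(0),\mathbf e(s)\big)\,ds .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{pf:cor}.

\section{Conclusions}
\label{sec:concl}

We showed that the position of one object in the GCT process follows a Markov chain with explicit marginal distributions. This gave the permutation entropy for all pattern lengths, a representation with stationary increments, and the limit for large delays. The resemblance between the fair coin-tossing order and Brownian motion persists at large scales for three time points, but the two models have different scaling limits.

\smallskip
Several questions remain. We have no closed form for $\bfp_{4,\infty}$ or for the matrix $\Sigma$ in Corollary~\ref{cor:clt}. The first of these depends only on the joint law of two solutions of \eqref{eq:sde}, which may be accessible by a reflection argument. It would also be useful to know the rate of convergence in Theorem~\ref{thm:main}. Finally, other correlations in \eqref{eq:sde} give further self-similar orders, which could be compared with data whose short patterns look Brownian.

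\appendix

\section{The Perturbed Tanaka Equation and Other Tools}
\label{app:tools}

\begin{theorem}[{\citealp[Theorem~1]{prokaj13}}]\label{thm:prokaj}
Let $(\beta^1,\beta^2)$ be a standard planar Brownian motion in some filtration, let $\lambda\ne0$, and put $\sgn0=-1$. Then pathwise uniqueness holds for $dU_t=\sgn(U_t)\,d\beta^1_t+\lambda\,d\beta^2_t$.
\end{theorem}

For $\theta=0$, equation \eqref{eq:sde} has this form with $U=2\zeta_{s,\cdot}$, $\beta^1=B^+-B^-$, $\beta^2=(B^++B^-)/\sqrt3$, and $\lambda=\sqrt3$. A weak solution is constructed in Appendix~\ref{pf:main}. By the Yamada--Watanabe theorem \citep[Theorem~IX.1.7]{revuz99}, there is a Borel map $\Psi$ such that every solution, in any filtration in which $B=(B^+,B^-)$ is a Brownian motion, satisfies
\begin{equation}\label{eq:strong}
\zeta_{s,s+\cdot}=\Psi(B_{s+\cdot}-B_s)\qquad\text{almost surely}.
\end{equation}
We use this jointly measurable version. By Girsanov's theorem, existence and uniqueness carry over to $\theta\ne0$ on every bounded time interval.

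\smallskip
Besides standard martingale theory, we use three limit theorems.
\begin{enumerate}[label=(T\arabic*)]
\item The diffusively rescaled partial sums of a stationary, ergodic, square-integrable sequence of martingale difference vectors converge to a Brownian motion with the same covariance matrix \citep[Theorem~18.3, in vector form]{billingsley99}.
\item Let $\Lambda_d=dQ_d/dP_d$. If $(U_d,\Lambda_d)$ converges in law under $P_d$ to $(U,\Lambda)$, and if $\bbe\Lambda=1$, then the law of $U_d$ under $Q_d$ converges to $\bbe[\Lambda\,\ind{U\in\cdot}]$. This is Le Cam's third lemma \citep[Theorem~6.6]{vaart98}.
\item Consider a uniformly bounded, centered triangular array with stationary $k$-dependent rows, where $k$ is fixed and the row lengths tend to infinity. If the long-run covariance matrices of the rows converge, the normalized row sums are asymptotically normal with the limiting covariance matrix \citep{berk73}.
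\end{enumerate}

\section{Proofs}
\label{app:proofs}

Below, $K$ and $\kappa$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:update}}
\label{pf:update}

We say ``on side $\pl$ of'' for ``above'' and ``on side $\mi$ of'' for ``below''. Let $s_1>\cdots>s_\ell$ be the times listed for $W_{i,n}$, and put $s_{\ell+1}=i$. Let $I_k$ be the open order interval of all objects that compare with $X_{s_1},\ldots,X_{s_k}$ in the same way as $X_i$ does.

By induction, $s_{k+1}$ is the latest time $s\le n$ with $X_s\in I_k$. Indeed, an object before time $s_k$ and outside $I_k$ is separated from $X_i$ by one of $X_{s_1},\ldots,X_{s_k}$, while no later object separates the latest object in $I_k$ from $X_i$. The same rule selects the objects against which $X_{n+1}$ is tossed.

Now let $k=|u|$. Then $X_{n+1}$ is tossed against $X_{s_1},\ldots,X_{s_{k+1}}$. It lies in $I_k$ and on side $\bar a$ of $X_{s_{k+1}}$. If $v=\varnothing$, then $s_{k+1}=i$, and $(i,n+1)$ is visible. Otherwise, $X_i$ is on side $a$ of $X_{s_{k+1}}$, and the pair is not visible. In both cases, $X_i$ is on side $a$ of $X_{n+1}$, which gives the first letter of $W_{i,n+1}$.

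A time $s\le n$ is listed for $W_{i,n+1}$ if and only if it was listed before and $X_{n+1}$ is not between $X_s$ and $X_i$. For $l\le k$, the object $X_{s_l}$ is outside $I_k$. So it is dropped exactly if it is on the same side of $X_i$ as $X_{n+1}$, that is, if its letter is $a$. For $k<l\le\ell$, both $X_{s_l}$ and $X_i$ are equal to or on side $a$ of $X_{s_{k+1}}$, so $s_l$ is kept. \qed

\subsection{Proof of Theorem~\ref{thm:word}}
\label{pf:word}

Let $y=\frac12\big(1-\sqrt{1-4pqz}\big)$, so that $y(1-y)=pqz$. By Lagrange inversion, the coefficient of $z^n$ in $y^\ell$ is $\frac{\ell}{2n-\ell}\binom{2n-\ell}{n}(pq)^n$. Hence, we have to show that
\begin{equation}\label{eq:gf}
g(w):=\sum_{n\ge0}\bbp(W_{0,n}=w)\,z^n=\frac{y^{|w|}}{\mu(w^*)} .
\end{equation}
We first note that, for all $i,j\ge0$,
\begin{equation}\label{eq:shuffle}
\sum_{u:\ |u|_+=i,\ |u|_-=j}\frac{\mu(u)}{\mu(u^*)}=1 .
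\end{equation}
To see this, take a supply of $i$ letters $\pl$ and $j$ letters $\mi$. Write a word from right to left by tossing the coin until one kind of letter is used up, and then put the remaining letters in front. These form the first run, so $u$ is produced with probability $\mu(u)/\mu(u^*)$.

Every non-empty word has a unique form $a\bar a^jv$, where $v$ is empty or begins with $a$. By Lemma~\ref{lem:update},
\begin{equation}\label{eq:rec}
g(\varnothing)=1,\qquad g(a\bar a^jv)=z\,\mu(\bar a)\sum_{u:\ |u|_{\bar a}=j}\mu(u)\,g(uv).
\end{equation}
These equations determine the coefficients of all $g(w)$ by induction on the power of $z$. So it suffices to check that the right-hand side of \eqref{eq:gf} solves them. We use $z\mu(\bar a)/(1-y)=y/\mu(a)$.

If $j\ge1$, then $u$ contains both letters or equals $\bar a^j$, and in either case $(uv)^*=u^*$. By \eqref{eq:shuffle}, the right-hand side of \eqref{eq:rec} becomes
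\[
z\mu(\bar a)\sum_{i\ge0}y^{i+j+|v|}=\frac{y^{1+j+|v|}}{\mu(a)} ,
\]
and the first run of $a\bar a^jv$ is $a$. If $j=0$, then $u=a^i$ and $(uv)^*=a^iv^*$. We get
\[
z\mu(\bar a)\sum_{i\ge0}\frac{y^{i+|v|}}{\mu(v^*)}=\frac{y^{1+|v|}}{\mu(av^*)} ,
\]
and the first run of $av$ is $av^*$. This proves \eqref{eq:gf}. \qed

\subsection{Proof of Theorems~\ref{thm:entropy} and~\ref{thm:delay}}
\label{pf:closed}

By Lemma~\ref{lem:update}, the pair $(0,k)$ is visible exactly if $\xi_k$ begins with $W_{0,k-1}$. This has probability $\bbe\,\mu(W_{0,k-1})$. Equations \eqref{eq:gf} and \eqref{eq:shuffle} give
\[
\sum_{k\ge1}\bbe\,\mu(W_{0,k-1})\,z^{k-1}=\sum_w\mu(w)g(w)=\sum_{i,j\ge0}y^{i+j}=\frac1{(1-y)^2}=\sum_{k\ge1}c_k(pqz)^{k-1}.
\]
Given that a pair is visible, its order is decided by a fresh letter. By \eqref{eq:product}, the entropy therefore equals $h(p)$ times the expected number of visible pairs, which is the stated sum. The limit follows by putting $z=1$, where $y=\min(p,q)$. For the fair case, use $c_k4^{-k}=2(b_k-b_{k+1})$. This gives $H(\bfp_{m,1})-H(\bfp_{m-1,1})=(4-8b_m)\log2$, and we sum over $m$ by means of $\sum_{k=0}^mb_k=(2m+1)b_m$.

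\smallskip
For Theorem~\ref{thm:delay}, we sum \eqref{eq:gf} over the words $\mi^kv$ with $k\ge1$, where $v$ is empty or begins with $\pl$. Since $(p-y)(q-y)=pq(1-z)$,
\begin{align*}
\sum_{d\ge1}\alpha_dz^d&=\frac{y}{q-y}\cdot\frac{1-y}{1-2y}=\frac{z\,(p-y)}{(1-z)(1-2y)}\\
&=\frac z{1-z}\Big(\frac12+\frac{p-q}{2\sqrt{1-4pqz}}\Big).
\end{align*}
This yields $\alpha_d$. By independence, the OP $(1,2,3)$ has probability $\alpha_d^2$. The event $X_0<X_{2d}$ consists of the OPs $(1,2,3)$, $(1,3,2)$, and $(2,1,3)$. The last two are exchanged by reversing both time and order, so they are equally likely. The other three OPs are treated in the same way. \qed

\subsection{Auxiliary Results for the Fair Case}
\label{pf:aux}

Let $p=\frac12$. Put $Z(w)=|w^*|$ if $w$ begins with $\mi$, and $Z(w)=-|w^*|$ otherwise. We write $Z_{i,n}=Z(W_{i,n})$, so that $Z_{i,n}>0$ if and only if $X_i<X_n$.

Let $\mathcal L_n$ and $\mathcal U_n$ be the sets of times $s\le n$ at which $X_s$ is the minimum and the maximum of $X_s,\ldots,X_n$, respectively. By the rule in Appendix~\ref{pf:update}, the leading letters $\mi$ of $W_{i,n}$ belong to the elements of $\mathcal L_n$ above $X_i$, and the leading letters $\pl$ to the elements of $\mathcal U_n$ below $X_i$. Hence,
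\begin{equation}\label{eq:records}
Z_{i,n}=\#\{s\in\mathcal L_n:X_s>X_i\}-\#\{s\in\mathcal U_n:X_s<X_i\}.
\end{equation}
In particular,
\begin{equation}\label{eq:monotone}
X_i<X_j\quad\Longrightarrow\quad Z_{i,n}\ge Z_{j,n}\ \text{ for all }n\ge\max(i,j).
\end{equation}

Let $G_n+1$ be the length of the first run of $\xi_n$, so $\bbp(G_n=k)=2^{-k-1}$ for $k\ge0$. Define
\[
(\eta_n^+,\eta_n^-)=\begin{cases}(1,\,G_n)&\text{if }\xi_n(1)=\pl,\\(-G_n,\,-1)&\text{if }\xi_n(1)=\mi.\end{cases}
\]
These vectors are i.i.d.\ with means $0$, variances $2$, and covariance $1$.

\begin{lemma}\label{lem:walk}
\begin{enumerate}[label=(\alph*)]
\item If $Z_{i,n}>0$ and $Z_{i,n}+\eta^+_{n+1}\ge2$, then $Z_{i,n+1}=Z_{i,n}+\eta^+_{n+1}$. If $Z_{i,n}<0$ and $Z_{i,n}+\eta^-_{n+1}\le-2$, then $Z_{i,n+1}=Z_{i,n}+\eta^-_{n+1}$. In all other cases, $|Z_{i,n+1}|=1$. In particular, $|Z_{i,\cdot}|$ is a Markov chain.
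\item For $n,k\ge1$, we have $\bbp(0\in\mathcal L_n)=\bbp(0\in\mathcal U_n)=b_n$ and $\bbp(|Z_{0,n}|=1)=b_{n-1}$, as well as $\sum_{t\le n}\bbp(|Z_{0,t}|=k)\le K\sqrt n$.
\item Given the order of $X_0$ and $X_1$, the probability that no later object lies between them is at least $\frac13$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $Z_{i,n}=0$ is clear. By symmetry, let $Z_{i,n}=k>0$, and apply Lemma~\ref{lem:update}. If $\xi_{n+1}$ begins with exactly $l<k$ letters $\mi$, where $l=0$ is allowed, then the new first run is $\mi^{k+1-l}$, and $1-l=\eta^+_{n+1}$. If $l\ge k$, then $u$ begins with $\mi^k$. The new first run has length one unless $j=0$ and $v\ne\varnothing$. But $j=0$ forces $a=\mi$ and $u=\mi^k$, and then $v$ cannot begin with $a$. The last claim holds because $\eta^+_n$ and $-\eta^-_n$ have the same law.

(b) We have $0\in\mathcal L_n$ exactly if $W_{0,n}$ contains no $\pl$. By \eqref{eq:gf}, this event has the generating function $\sum_{k\ge0}(2y)^k=(1-z)^{-1/2}=\sum_nb_nz^n$. Similarly,
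\[
\sum_n\bbp(|Z_{0,n}|=k)\,z^n=2\,(2y)^k\,\frac{1-y}{1-2y}=(2y)^{k-1}\frac{z}{\sqrt{1-z}} .
\]
Since $2y=1-\sqrt{1-z}$ is a probability generating function, the partial sums of the coefficients are largest for $k=1$.

(c) By reversal, we may consider earlier objects instead. Suppose that $X_{-1}<X_s<X_0$ for some $s<-1$, and take the latest such $s$. Then $(s,0)$ is visible, and it is the second toss for $X_0$ with outcome $\pl$. So, for some $k\ge0$, we have $W_{s,-1}=\pl\mi^k$, and $\xi_0$ begins with $\pl\mi^k\pl$. By \eqref{eq:gf} with $z=1$, we have $\sum_s\bbp(W_{s,-1}=\pl\mi^k)=2^{-k}$. The event thus has probability at most $\sum_{k\ge0}2^{-k}2^{-k-2}=\frac13$, and conditional probability at most $\frac23$ given $X_{-1}<X_0$.
\end{proof}

The next lemma controls the total effect of the sign choices near zero.

\begin{lemma}\label{lem:harmonic}
There is a function $\varphi$ on finite words with $|\varphi-Z|\le2$ such that $(\varphi(W_{i,n}))_{n\ge i}$ is an $(\cF_n)$-martingale for every $i$.
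\end{lemma}

\begin{proof}
Let $F_n(w)$ be the expected value of $Z$ after $n$ steps of the word chain started in $w$. By symmetry, $F_n(\varnothing)=0$. We show in three steps that $|F_n-Z|\le2$.

First, consider the word $\mi$. Let $\sigma_{r,s}=1$ if $X_r<X_s$, and $\sigma_{r,s}=-1$ otherwise. The events $\{s\in\mathcal L_n\}$ and $\{s\in\mathcal U_n\}$ are independent of $\cF_s$. So \eqref{eq:records} gives
\[
F_{n-1}(\mi)=\bbe[Z_{0,n}\mid X_0<X_1]=\sum_{s=1}^nb_{n-s}\,\bbe[\sigma_{0,s}\mid X_0<X_1].
\]
For $s\ge2$, we have $\bbe[\sigma_{1,s}\mid X_0<X_1]=0$. Subtracting this and reversing time, we obtain
\begin{align*}
\bbe[\sigma_{0,s}\mid X_0<X_1]&=2\,\bbp(X_s\text{ is between }X_0\text{ and }X_1)\\
&=2\,\bbp(X_0\text{ is between }X_{s-1}\text{ and }X_s)\le2\,b_{s-1},
\end{align*}
because a sign change of $Z_{0,\cdot}$ at time $s$ implies $|Z_{0,s}|=1$. The bound also holds for $s=1$. Hence, $F_{n-1}(\mi)\le2\sum_{s=1}^nb_{n-s}b_{s-1}=2$.

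Second, let $Z(w)=1$. By Theorem~\ref{thm:word}, some order of $X_0,\ldots,X_k$ has $W_{0,k}=w$. Condition on this order. Since $X_0<X_k$, \eqref{eq:monotone} gives $F_n(w)\ge F_n(\varnothing)=0$. Let $s$ be the latest time before $k$ with $X_s<X_k$. Then $W_{s,k}=\mi$, and $Z(w)=1$ implies $X_s\le X_0$. So $F_n(w)\le F_n(\mi)\le2$. By symmetry, $-2\le F_n(w)\le0$ if $Z(w)=-1$.

Third, let $Z(w)\ge2$; the case $Z(w)\le-2$ is symmetric. Let $(W_k)$ be the chain started in $w$, put $A_k=Z(w)+\eta_1^++\cdots+\eta_k^+$, and let $\tau$ be the first $k$ with $A_k\le1$. Then $Z(W_k)=A_k$ for $k<\tau$, and $|Z(W_\tau)|=1$. As the geometric law is memoryless, $1-A_\tau$ is distributed like $G_1$ given $\tau$, so $\bbe[A_\tau\mid\tau]=0$. Optional stopping now gives $Z(w)=\bbe[A_n;\tau>n]$. Therefore,
\[
|F_n(w)-Z(w)|=\big|\bbe[F_{n-\tau}(W_\tau);\tau\le n]\big|\le2 .
\]

Finally, let $\varphi$ be a pointwise subsequential limit of the averages $\frac1N\sum_{n<N}F_n$. The transition operator changes the $N$th average by $(F_N-F_0)/N$, which tends to zero. Since each word has finitely many successors, $\varphi$ is harmonic.
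\end{proof}

\begin{lemma}\label{lem:hits}
Let $i,j\le n$ be distinct, and let $T$ be the number of times $s>n$ at which $X_s$ lies between $X_i$ and $X_j$. There is an absolute constant $K$ such that, for all $\ell\ge1$,
\[
\bbp(T>\ell\mid\cF_n)\le K\,\frac{|Z_{i,n}-Z_{j,n}|+1}{\sqrt\ell}.
\]
\end{lemma}

\begin{proof}
We condition on $\cF_n$ and assume that $X_i<X_j$. For $s\ge n$, put
\[
\Gamma_s=Z_{i,s}-Z_{j,s}\ge0,\qquad M_s=\varphi(W_{i,s})-\varphi(W_{j,s})+4 .
\]
Then $M$ is a martingale with $\Gamma_s\le M_s\le\Gamma_s+8$. A time $s>n$ is counted by $T$ if $Z_{i,s}>0>Z_{j,s}$. Call such a time \emph{narrow} if $\Gamma_s\le23$, and \emph{wide} otherwise.

Let $s$ be narrow. With probability $2^{-48}$, the word $\xi_{s+1}$ begins with $\pl^{24}$ and $\xi_{s+2}$ begins with $\mi^{24}$. Then $X_{s+2}<X_i<X_j<X_{s+1}$ by Lemma~\ref{lem:update}. The order from time $s+1$ on depends on $\cF_{s+2}$ only through $\xi_{s+2}(1)$. So, by Lemma~\ref{lem:walk}\,(c), the time $s$ is the last one counted by $T$ with probability at least $2^{-48}/3$, given $\cF_s$. Hence, the number of narrow times has a geometric tail, uniformly in the initial words.

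Let $s$ be wide. By symmetry, assume that $Z_{i,s}\ge12$. With probability $2^{-12}$, the word $\xi_{s+1}$ begins with $\mi^{11}\pl$. Then $\Gamma_{s+1}=\Gamma_s-9$, and so $M_{s+1}\le M_s-1$. Put $L=\sqrt\ell$ and $\psi(x)=L^2-\max(L-x,0)^2$. This function is concave, and $0\le\psi(x)\le2Lx$ for $x\ge0$. Thus, $\psi(M)$ is a non-negative supermartingale. For $x'\le x\le L$, we have
\[
\psi(x')=\psi(x)+\psi'(x)(x'-x)-(x'-x)^2 .
\]
So the expected increment of $\psi(M)$ is at most $-2^{-12}$ at each wide time with $M_s\le L$. The expected number of these times is therefore at most $2^{13}LM_n$. Also, $\bbp(\sup_sM_s>L)\le M_n/L$. By Markov's inequality, the number of wide times exceeds $\ell/2$ with probability at most $(2^{14}+1)M_n/\sqrt\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}
\label{pf:rep}

(a) It suffices to show that, almost surely, there is no largest or smallest object, and only finitely many objects lie between $X_0$ and $X_1$. By stationarity, all order intervals are then finite, and $R$ is obtained by counting from $X_0$. Its increments are a shift-equivariant function of $(\xi_t)$, so they are stationary.

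Let $p>\frac12$; the case $p<\frac12$ follows by reversing the order. By \eqref{eq:inversion} and the Borel--Cantelli lemma, $X_{-t}<X_0<X_t$ for all large $t$. If $X_s$ lies between $X_0$ and $X_1$, it forms an inversion with one of them. By \eqref{eq:inversion}, the probability that this happens for some $|s|\ge\ell$ decays exponentially in $\ell$. This also proves the first claim of~(c).

Let $p=\frac12$. There is no extreme object by Lemma~\ref{lem:walk}\,(b), since $b_n\to0$. Lemma~\ref{lem:hits} and time reversal show that the number of objects between $X_0$ and $X_1$ is finite, and that
\begin{equation}\label{eq:tail}
\bbp(|R_1|>\ell)\le K/\sqrt\ell .
\end{equation}

(b) In any representation, $V_0$ has an immediate predecessor and an immediate successor by~(a). So it is an isolated point of $\{V_t:t\in\bbz\}$. For a stationary process without ties, this contradicts the Poincar\'e recurrence theorem.

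(c) Let $p=\frac12$, and let $N_n$ count the $t\in\{1,\ldots,n\}$ for which $X_0$ lies between $X_t$ and $X_{t+1}$. This event occurs if $|Z_{0,t}|=1$ and $\xi_{t+1}$ begins with two copies of the first letter of $W_{0,t}$. Conversely, it implies $|Z_{0,t+1}|=1$. By Lemma~\ref{lem:walk}, $\bbp(|Z_{0,t}|=|Z_{0,t'}|=1)=b_{t-1}b_{t'-t}$ for $1\le t\le t'$. Therefore,
\[
\bbe N_n\ge\kappa\sqrt n,\qquad\bbe N_n^2\le Kn .
\]

Let $V$ be a representation with stationary increments, and define $N_n$ from its order. Let $\varepsilon_t>0$ be the distance from $V_t$ to the next larger value. By the Cauchy--Schwarz inequality, there is a $\gamma>0$ with $\bbe[N_n;\varepsilon_0>\gamma]\ge\frac\kappa2\sqrt n$ for all $n$. The intervals $(V_s,V_s+\varepsilon_s)$ are disjoint, and they lie between $V_0$ and $V_1$ whenever $V_s$ does. By stationarity of the increments,
\begin{align*}
\bbe\min\big(|V_1-V_0|/\gamma,\,n\big)&\ge\sum_{t=1}^n\bbp(\varepsilon_{-t}>\gamma,\ V_{-t}\text{ is between }V_0\text{ and }V_1)\\
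&=\bbe[N_n;\varepsilon_0>\gamma]\ge\tfrac\kappa2\sqrt n .
\end{align*}
If $\bbe|V_1-V_0|^{1/2}$ were finite, the left-hand side would be $o(\sqrt n)$ by dominated convergence.

For $V=R$, this bound gives $\bbe\min(|R_1|,n)\ge\kappa\sqrt n$ with a new $\kappa$, while \eqref{eq:tail} gives $\bbe\min(|R_1|,\ell)\le K\sqrt\ell$. With $n=L\ell$ for a large fixed integer $L$, we conclude that $L\ell\,\bbp(|R_1|>\ell)\ge(\kappa\sqrt L-K)\sqrt\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Part~(b) follows from \eqref{eq:inversion}, applied to each pair of time points. For part~(a), we may assume by stationarity that $0<t_1<t_m<T$ for an integer~$T$.

\smallskip
\emph{The case $p_d=\frac12$.} For $t\in[0,T]$ with $dt\in\bbz$, define
\[
B^\pm_d(t)=\frac1{\sqrt{2d}}\sum_{n=1}^{dt}\eta_n^\pm,\qquad\zeta^k_d(t)=\frac{1}{\sqrt{2d}}\,Z_{t_{k,d},\,\max(dt,\,t_{k,d})},
\]
and interpolate linearly. By Lemma~\ref{lem:harmonic}, replacing $Z$ by $\varphi$ changes $\zeta^k_d$ by at most $2/\sqrt{2d}$. By Lemma~\ref{lem:walk}\,(a), the increment of the martingale $\varphi(W_{i,\cdot})$ at time $n$ is at most $G_n+6$ in absolute value. Burkholder's inequality gives
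\[
\bbe\big|\varphi(W_{i,n})-\varphi(W_{i,n'})\big|^4\le K(n-n')^2 .
\]
So $(B_d^+,B_d^-,\zeta_d^1,\ldots,\zeta_d^m)$ is tight in the space of continuous functions.

Let $(B^+,B^-,\zeta^1,\ldots,\zeta^m)$ be a subsequential limit. By uniform integrability, it is a continuous martingale in its joint filtration. The pair $(B^+,B^-)$ is a Brownian motion with correlation $\frac12$ in this filtration, by Donsker's theorem and because the steps after time $n$ are independent of $\cF_n$. By Skorokhod's representation theorem, we may assume uniform convergence almost surely.

Fix $k$, write $\zeta=\zeta^k$, and consider the time interval $[t_k,T]$. By Lemma~\ref{lem:walk}\,(a), the martingale $\zeta-B^+$ is constant on each interval on which $\zeta>0$, and so is its quadratic variation. The same holds for $\zeta-B^-$ on each interval on which $\zeta<0$. Hence,
\[
\int\ind{\zeta>0}\,d(\zeta-B^+)=0=\int\ind{\zeta<0}\,d(\zeta-B^-).
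\]
The occupation times formula gives $\int\ind{\zeta=0}\,d\langle\zeta\rangle=0$. Since $\zeta$ is a martingale, it follows that $\int\ind{\zeta=0}\,d\zeta=0$. By Lemma~\ref{lem:walk}\,(b) and Fatou's lemma, $\bbe\int_{t_k}^T\ind{|\zeta(t)|<\varepsilon}\,dt\le K\varepsilon$ for all $\varepsilon>0$. So $\int\ind{\zeta=0}\,dB^-=0$ as well. Together, these four identities say that $\zeta^k$ solves \eqref{eq:sde} with $s=t_k$.

By \eqref{eq:strong}, each $\zeta^k$ is a fixed function of $(B^+,B^-)$. This identifies the joint law of the limit, so the whole sequence converges. For $k<l$, the order of $X_{t_{k,d}}$ and $X_{t_{l,d}}$ is given by the sign of $\zeta_d^k(t_{l,d}/d)$. The limit $\zeta_{t_k,t_l}$ is normally distributed and hence non-zero almost surely. So all these signs converge jointly. In particular, the limiting relation is transitive.

\smallskip
\emph{The general case.} We change the measure. Under the fair law, let $\nu_t$ be the number of tosses for $X_t$ against its entire past. Theorem~\ref{thm:entropy} gives $\bbe\nu_t=4$. Almost surely, $X_t$ has both a smaller and a larger predecessor. So both outcomes occur among its tosses, and $\nu_t\ge G_t+2$.

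For $t\ge1$, let $\nu_t'$ be the maximum of $G_t+2$ and the number of tosses for $X_t$ against $X_0,\ldots,X_{t-1}$. Then $\nu'_t\le\nu_t$, and
\[
\bbe(\nu_t-\nu_t')\le\sum_{k>t}c_k4^{1-k}\to0\qquad\text{as }t\to\infty.
\]
Given $\cF_{t-1}$, both are stopping times for the letters of $\xi_t$. Read the letters as $\pm1$, and let $S_t$ and $S_t'$ be the sums of the first $\nu_t$ and $\nu_t'$ of them. By Wald's identities, $S_t$ and $S_t-S_t'$ are martingale differences, with $\bbe S_t^2=4$ and $\bbe(S_t-S_t')^2=\bbe(\nu_t-\nu_t')$. The first $G_t+2$ letters determine $\eta_t^\pm$, and their sum is $\xi_t(1)G_t$. Optional stopping yields
\[
\bbe[\eta_t^\pm S_t]=\bbe[\eta_t^\pm\,\xi_t(1)\,G_t]=\tfrac12\bbe G_t+\tfrac12\bbe G_t^2=2 .
\]

The stopped words $\xi_t(1)\cdots\xi_t(\nu_t')$, $1\le t\le Td$, are defined for every $p$, and they determine the order of $X_0,\ldots,X_{Td}$. Put $\delta=2p_d-1$. The likelihood ratio $\Lambda_d$ of their law under $p_d$ with respect to the fair law satisfies
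\begin{align*}
\log\Lambda_d&=\frac12\log\frac{1+\delta}{1-\delta}\,\sum_{t=1}^{Td}S_t'+\frac12\log(1-\delta^2)\sum_{t=1}^{Td}\nu_t'\\
&=\frac\theta{\sqrt{2d}}\sum_{t=1}^{Td}S_t-\theta^2T+o_{\bbp}(1)
\end{align*}
under the fair law, where we used the ergodic theorem for $(\nu_t)$.

Apply (T1) to $(\eta_t^+,\eta_t^-,S_t)$. Jointly with the convergence above, $\Lambda_d$ tends to $\Lambda=\exp(\theta B^0_T-\theta^2T)$. Here, $(B^+,B^-,B^0)$ is a Brownian motion with $\langle B^0\rangle_t=2t$ and $\langle B^0,B^\pm\rangle_t=t$, so $\bbe\Lambda=1$. By (T2), the limit under $p_d$ is the fair limit reweighted by $\Lambda$. By Girsanov's theorem, this gives both $B^+$ and $B^-$ the drift $\theta$, while \eqref{eq:sde} continues to hold. \qed

\subsection{Proof of Theorem~\ref{thm:numerical}}
\label{pf:numerical}

By the definition of $R$,
\[
\frac{R_{\lfloor dt\rfloor}}{d}=\int_\bbr\Big(\ind{X_{\lfloor ds\rfloor}<X_{\lfloor dt\rfloor}}-\ind{X_{\lfloor ds\rfloor}<X_0}\Big)\,ds .
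\]
Let $Y_t^{d,L}$ and $Y_t^L$ be this integral and the one defining $Y_t$, restricted to $[-L,L]$ for an integer $L$. These variables are bounded by $2L$. Their mixed moments are integrals of OP probabilities, so they converge by Theorem~\ref{thm:main} and dominated convergence. Hence, $Y^{d,L}\to Y^L$ in finite-dimensional distributions.

Fix $t\ne0$ and $L>|t|$, and put $\Gamma(r)=\zeta_{0,r}-\zeta_{t,r}$ for $r\ge\max(0,t)$. Consider the event that more than $\varepsilon d$ objects after time $Ld$ lie between $X_0$ and $X_{\lfloor dt\rfloor}$. By Lemma~\ref{lem:hits} and the convergence in Appendix~\ref{pf:main}, the upper limit of its probability as $d\to\infty$ is at most
\[
\bbe\min\big(1,\ K|\Gamma(L)|/\sqrt\varepsilon\big).
\]

We claim that $\Gamma(L)\to0$ almost surely. By \eqref{eq:monotone}, the martingale $\Gamma$ does not change its sign. So it converges, and its total quadratic variation is finite. By \eqref{eq:sde}, this variation is the time during which $\zeta_{0,\cdot}$ and $\zeta_{t,\cdot}$ have opposite signs. If the limit $\Gamma(\infty)$ were not zero, this time would be infinite, because the Brownian motion $\zeta_{0,\cdot}$ spends infinite time between $0$ and $\Gamma(\infty)/2$. This proves the claim.

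The objects before time $-Ld$ are handled by time reversal. Thus,
\[
\lim_{L\to\infty}\limsup_{d\to\infty}\bbp\big(|R_{\lfloor dt\rfloor}/d-Y_t^{d,L}|>\varepsilon\big)=0 .
\]
In particular, the family $(Y_t^L)_L$ is tight. By transitivity and Fubini's theorem, the integrand of $Y_t$ has a constant sign almost everywhere. So $Y_t^L$ is monotone in $L$, and its limit $Y_t$ is finite. The asserted convergence now follows from \citet[Theorem~3.2]{billingsley99}.

By Brownian scaling and uniqueness in \eqref{eq:sde}, the law of $\prec$ is invariant under $t\mapsto ct+t_0$ for $c>0$. This gives stationary increments and self-similarity. Finally, for $s<t$, we have $Y_t-Y_s=\pm\operatorname{Leb}\{r:r\text{ is between $s$ and $t$ under}\prec\}$, with the positive sign if $s\prec t$. This set has positive measure, because just after time $t$, the path $\zeta_{s,\cdot}$ keeps its sign, while $\zeta_{t,\cdot}$ takes both signs. \qed

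\subsection{Proof of Theorem~\ref{thm:brownian}}
\label{pf:brownian}

(a) For $t>0$, the sign of $Y_t$ is that of the Brownian motion $\zeta_{0,t}$. The orders on the two half-lines are independent, and invariance under time reversal is inherited from the discrete model.

(b) The two monotone OPs have probability $\frac14$ each, by independence and symmetry. The comparisons with the first time point divide the six OPs into the classes $\{(1,2,3),(1,3,2)\}$, $\{(2,1,3)\}$, $\{(2,3,1)\}$, and $\{(3,1,2),(3,2,1)\}$. By~(a), these classes have their Brownian probabilities, and this determines the distribution.

(c) Put $x=\zeta_{0,1}$, $U=\zeta_{0,2}$, and $V=\zeta_{1,2}$, and let $\Phi$ be the standard normal distribution function. Define
\[
E=\{x>0,\ V<0<U\},\qquad E'=\{x>0,\ -x<V<0\}.
\]
The OP $(1,3,2,4)$ occurs exactly on $E\cap\{\zeta_{1,3}>0\}$, so its probability is $\bbe[\Phi(V);E]$. As $x$ and $V$ are independent standard normal variables, $\bbe[\Phi(V);E']$ is the Brownian probability of this OP. It equals $\frac18\cdot\frac13$, since three increments must have given signs and the middle one must be the smallest in absolute value.

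Given $x>0$, we have $U\sim N(x,1)$, and $V>0$ implies $U>0$ by transitivity. So both $E$ and $E'$ have conditional probability $\Phi(x)-\frac12$. Consequently,
\[
\tfrac1{24}-\bbe[\Phi(V);E]=\bbe\big[(\mathds 1_{E'}-\mathds 1_E)\,(\Phi(V)-\Phi(-x))\big].
\]
The integrand is non-negative, and it is positive on $E\cap\{V<-x\}$. This event has positive probability. Indeed, by~(b), we have $x>0$ and $\zeta_{1,3/2}<0<\zeta_{0,3/2}$ with positive probability. From then on, $(\zeta_{0,\cdot},\zeta_{1,\cdot})$ follows the non-degenerate planar Brownian motion $(B^+,B^-)$ until it leaves the open quadrant. With positive probability, it stays there until time $2$ and ends with $V<-x$.

(d) An analogous statement for skew Brownian permutons is due to \citet{bhsy23}. We give a direct argument for fixed times $t_1<t_2<\cdots$. We show by induction on $k$ that each OP of $t_1,\ldots,t_k$ occurs with positive probability together with distinct values $x_i=\zeta_{t_i,t_k}$, $i\le k$. By \eqref{eq:monotone}, these values are ordered opposite to $\prec$. It suffices to show, for every $a\in\bbr$ and $\varepsilon>0$, that
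\begin{equation}\label{eq:shift}
|\zeta_{t_i,t_{k+1}}-x_i-a|<\varepsilon\quad\text{for all }i\le k
\end{equation}
has positive conditional probability. A suitable $a$ then places $0$ in any prescribed gap between the shifted values.

By Girsanov's theorem, we may give $B^+$ and $B^-$ a common bounded adapted drift, and this adds the same drift to every $\zeta_{t_i,\cdot}$. On a short initial part of $[t_k,t_{k+1}]$, choose a drift that moves all paths far above zero. On the middle part, choose no drift. With high probability, all paths then stay positive and have the same increments. On a short final part, choose the drift that cancels the common displacement and adds $a$, truncated at a high level. The martingale parts on the two short intervals are Brownian, so they are small with high probability. Thus, \eqref{eq:shift} has positive probability under an equivalent measure. \qed

\subsection{Proof of Corollaries~\ref{cor:long} and~\ref{cor:clt}}
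\label{pf:cor}

The first component in Corollary~\ref{cor:long} follows from Theorem~\ref{thm:entropy} and $\log m!\sim m\log m$. Let $A$ be the set of OPs with probability at least $(m!)^{-1/2}$. Then $\bfu(A)\le(m!)^{-1/2}$. Since $H(\bfp_{m,1})=o(\log m!)$, Markov's inequality gives $\bfp_{m,1}(A)\to1$. The Jensen--Shannon divergence $D$ does not increase if we pass to the partition $\{A,A^c\}$. Hence, $D(\bfp_{m,1})\to\log2$, and $D(\bfp_{m,1})/D_{\max}\to1$.

For Corollary~\ref{cor:clt}, let $\mathbf e_d(t)$ be the indicator vector of the OP with delay $d$ at time $t$. Average $\mathbf e_d(t)-\bfp_{m,d}$ over consecutive blocks of $d$ time points. The block averages are bounded, stationary, and $m$-dependent. Their long-run covariance matrix is
\[
\frac1d\sum_{|k|<(m-1)d}\Cov\big(\mathbf e_d(0),\mathbf e_d(k)\big),
\]
which tends to $\Sigma$ by Theorem~\ref{thm:main} and dominated convergence. An incomplete last block is negligible. So (T3) shows that $\sqrt{n/d}\,(\hat\bfp-\bfp_{m,d})$ converges in distribution to $N(\mathbf0,\Sigma)$. By Theorem~\ref{thm:brownian}\,(d), all entries of $\bfp_{m,\infty}$ are positive. Thus, $\Theta$ is continuously differentiable near this point, and the Delta method completes the proof. \qed

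\end{document}
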